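\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\title{On a sharp market-share bound for the long-run stability of oligopolies with costs of change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $l$ firms which supply one commodity, have convex production costs and convex costs of change, and move in each period to the Cournot-Nash equilibrium for the current parameters. The data are smooth apart from the costs of change, the inverse demand is decreasing and the industry revenue is concave. Outrata and Valdman showed that one step of this process is Lipschitzian in the parameters. We ask when the whole process is Lipschitzian, with a modulus independent of the number of periods and of the costs of change. For convex inverse demand and parameters in a compact convex set, this is so if the market shares stay below a fixed number smaller than $s_l^*$. The thresholds $s_2^*,s_3^*,s_4^*,s_5^*,\ldots=3/4,\,2/3,\,3/5,\,4/7,\ldots$ are given by an explicit recursion. For every bound above $s_l^*$ there is a market in which arbitrarily small perturbations produce a deviation of fixed size. The corresponding threshold for nonconvex demand is found as well. When the share bound holds on the whole feasible set, the Gauss-Seidel method converges linearly and, for absolute-value costs of change, the process has a well-posed continuous-time limit.
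\end{abstract}

\section{Introduction}

Suppose that $l\ge2$ firms sell a homogeneous commodity and that each of them pays a \emph{cost of change} \cite{Fl} whenever it alters its output. The Cournot-Nash equilibrium $S(p,a)$ then depends both on the market parameters $p$ and on the previous outputs $a$. If the parameters vary in time, the market follows the process
\[
x^k=S(p^k,x^{k-1}),\qquad k=1,\ldots,N.
\]
This model was proposed by Outrata and Valdman \cite{OV} on the basis of the market from \cite{MSS}. Their main result on it, \cite[Theorem 2]{OV}, says that $S(\cdot,a)$ is single-valued and Lipschitzian for each fixed $a$. This is a statement about one period. An error made in one period is passed on to the next, and composing one-period estimates gives moduli which may grow geometrically with $N$. Our aim is the estimate
\begin{equation}\label{aim}
\max_{1\le k\le N}\|x^k-\tilde x^k\|\le C\max\Big\{\|x^0-\tilde x^0\|,\ \max_{1\le k\le N}\|p^k-\tilde p^k\|\Big\}
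\end{equation}
with $C$ independent of $N$ and of the costs of change.

The answer involves the numbers $\Lambda_n=\Lambda_n(\nu)$, $\nu\ge0$, defined by
\begin{equation}\label{Lam}
\Lambda_0=0,\qquad \Lambda_1=1,\qquad \Lambda_n=\Lambda_{n-2}+1+\max\{1,\nu\Lambda_{n-2}\}.
\end{equation}
Assume that the costs are convex, the inverse demand $\pi$ satisfies $\pi'<0$, the revenue $T\pi(T)$ is concave and $-T\pi''/\pi'\ge-\gamma$ for some $\gamma\ge0$. Under the smoothness and compactness assumptions of Section 4, we prove that \eqref{aim} holds for evolutions in which no market share exceeds $s\in[1/2,1)$, provided
\[
(2s-1)\,\Lambda_l(1+\gamma s)<1 .
\]
If the left-hand side is larger than $1$, we construct a market in which even uniform continuity fails (Theorem \ref{main}). For $l\ge3$ this market has the absolute-value costs of change used in \cite{OV}. So the hypotheses of the one-period theorem do not suffice for \eqref{aim}, and the share bound cannot be raised. We do not decide the case of equality.

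Uniqueness in the static Cournot model is well understood \cite{KM,GS}, and our one-period statement is a routine use of P-matrices. Later work on variational inequalities of this type, such as \cite{GOV,MS}, concerns a single generalized equation. Estimates like \eqref{aim} are known for Skorokhod problems and polyhedral sweeping processes. Harrison and Reiman \cite{HR} use a diagonal dominance condition, whose analogue here fails already for three firms with linear demand and costs. Dupuis and Ishii \cite{DI}, see also \cite{KV}, show that for constant reflection directions it suffices to find a suitable convex body. We borrow from them the idea of working with an adapted norm. What is new is an explicit norm which serves simultaneously for all state-dependent Jacobians of the Cournot model and all convex costs of change, together with the proof that it gives the exact threshold. Our counterexample amplifies errors by alternating moves, as does Mandelbaum's example for the Skorokhod problem (see the account in \cite{BB}). That a large firm can destabilize best replies in a duopoly was observed by Puu \cite{Pu}.

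Section 2 recalls the facts on P-matrices which we need. Section 3 treats a general aggregative evolution, for which we obtain a necessary and sufficient bound on the slopes and the best constants. Section 4 contains the main theorem. Section 5 applies the same norm to the Gauss-Seidel method and to the passage to continuous time.

For $e\in\R^l$ and $I\subset\{1,\ldots,l\}$ we write $e(I)=\sum_{i\in I}e_i$, $\tau(e)=\sum_{i=1}^le_i$ and $e^{\rm r}=(e_l,\ldots,e_1)$. The space $\R^l$ carries the maximum norm and the parameter space $\R^m$ an arbitrary norm. The symbols $\partial$, $\delta_A$ and $N_A$ denote the convex subdifferential, the indicator function and the normal cone.

\section{Background from matrix analysis}

A square matrix is a \emph{P-matrix} if all its principal minors are positive. Positive definite matrices, symmetric or not, are P-matrices. We use two classical results.

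\begin{lemma}\label{Pmat}
\begin{enumerate}
\item[(i)] {\rm(Fiedler and Pt\'ak \cite{FP})} If $M$ is a P-matrix, then $\max_ie_i(Me)_i>0$ for all $e\ne0$.
\item[(ii)] {\rm(Mor\'e and Rheinboldt \cite{MR})} If $G$ is differentiable on an open box and its Jacobian is a P-matrix everywhere, then $\max_i(x_i-\tilde x_i)(G_i(x)-G_i(\tilde x))>0$ for all $x\ne\tilde x$ in the box.
\end{enumerate}
\end{lemma}

Our Jacobians have the entries $\alpha_i(\delta_{ij}+g_i)$ with $\alpha_i>0$, where $\delta_{ij}$ is the Kronecker symbol. The principal minor indexed by $I$ equals $(1+g(I))\prod_{i\in I}\alpha_i$. Such a matrix is therefore a P-matrix if and only if
\begin{equation}\label{Pcond}
\sum_{i=1}^l\max\{0,-g_i\}<1 .
\end{equation}

\section{General evolution model: Existence and stability}

Let $q_i^k$ and $r_i$ be proper, convex, lower semicontinuous functions on $\R$. A sequence $x^0,\ldots,x^N$ is an \emph{evolution} driven by $p^1,\ldots,p^N$ if it satisfies the generalized equations (GEs)
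\begin{equation}\label{GE}
0\in F_i(p^k,x^k)+\partial q_i^k(x_i^k-x_i^{k-1})+\partial r_i(x_i^k),\qquad i=1,\ldots,l,\quad k=1,\ldots,N.
\end{equation}
Two evolutions under comparison always share the functions $q^k_i$ and $r_i$. We fix a convex set $\Omega\subset\R^m\times\R^l$ and impose the following assumption.
\begin{enumerate}
\item[(A1)] $F$ is continuously differentiable around $\Omega$, and $\partial F_i/\partial x_j=\alpha_i(\delta_{ij}+g_i)$ on $\Omega$ with some functions $\alpha_i>0$ and $g_i$.
\end{enumerate}
We call the $g_i$ the \emph{slopes}. The nonsmooth terms enter through the next observation.

\begin{lemma}\label{comp}
Let $x$ and $\tilde x$ solve one step of \eqref{GE} with parameters $p,\tilde p$ and previous states $a,\tilde a$. If $x_i>\tilde x_i$ and $F_i(p,x)>F_i(\tilde p,\tilde x)$, then $x_i-\tilde x_i\le a_i-\tilde a_i$.
\end{lemma}

\begin{proof}
Write $0=F_i(p,x)+\xi+\zeta=F_i(\tilde p,\tilde x)+\tilde\xi+\tilde\zeta$, where $\xi,\tilde\xi$ are the subgradients of $q_i^k$ and $\zeta,\tilde\zeta$ those of $r_i$. Monotonicity of $\partial r_i$ gives $\zeta\ge\tilde\zeta$, so $\xi<\tilde\xi$. Monotonicity of $\partial q_i^k$ then gives $x_i-a_i\le\tilde x_i-\tilde a_i$.
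\end{proof}

We begin with a single step.

\begin{proposition}\label{one}
Let $\Omega=P\times A$, where $P$ is compact and convex and $A$ is a product of compact intervals $A_i$. Let $r_i=\delta_{A_i}$ and let $q_i:\R\to\R$ be convex. If {\rm(A1)} and \eqref{Pcond} hold on $\Omega$, then one step of \eqref{GE} has a unique solution $S(p,a)$, and $S$ is Lipschitzian on $P\times A$ with a modulus independent of the $q_i$.
\end{proposition}

\begin{proof}
The solutions are the fixed points of the continuous map which assigns to $x\in A$ the minimizer over $z\in A$ of $\sum_i[\frac12(z_i-x_i+F_i(p,x))^2+q_i(z_i-a_i)]$. They exist by Brouwer's theorem.

There is a $c>0$ such that, with $e=x-\tilde x$,
\[
\max_i e_i\big(F_i(p,x)-F_i(p,\tilde x)\big)\ge c\|e\|^2\qquad\text{for all }p\in P,\ x,\tilde x\in A .
\]
Otherwise take a violating sequence with $c\to0$ along which $p,x,\tilde x$ and $e/\|e\|$ converge. If the limits of $x$ and $\tilde x$ differ, we contradict Lemma \ref{Pmat}(ii), applied on a slightly larger open box. If they coincide, we contradict Lemma \ref{Pmat}(i).

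Now let $x\ne\tilde x$ be solutions for $(p,a)$ and $(\tilde p,\tilde a)$, let $i$ attain the above maximum, and let $M$ be a Lipschitz modulus of $F$ on $\Omega$ in each of its two arguments. By Lemma \ref{comp}, either $|e_i|\le\|a-\tilde a\|$ or $e_i(F_i(p,x)-F_i(\tilde p,\tilde x))\le0$. In the first case $c\|e\|^2\le M\|a-\tilde a\|\,\|e\|$. In the second case
\[
c\|e\|^2\le e_i\big(F_i(\tilde p,\tilde x)-F_i(p,\tilde x)\big)\le M\|p-\tilde p\|\,\|e\|.
\]
This proves both uniqueness and the Lipschitz estimate.
\end{proof}

For long evolutions we need two-sided bounds on the slopes.
\begin{enumerate}
\item[(A2)] There are $\mu,\nu,L\ge0$ such that $-\mu\le g_i\le\nu$ and $|\nabla_pF_i\,u|\le L\alpha_i\|u\|$ on $\Omega$ for all $i$ and all $u\in\R^m$.
\end{enumerate}
Put $\varphi(\theta)=\max\{\mu\theta,-\nu\theta\}\ge0$. For $(p,x),(\tilde p,\tilde x)\in\Omega$ and $e=x-\tilde x$ we have
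\begin{equation}\label{sign}
e_i>\varphi(\tau(e))+L\|p-\tilde p\|\quad\Longrightarrow\quad e_i>0\ \text{ and }\ F_i(p,x)>F_i(\tilde p,\tilde x).
\end{equation}
Indeed, the derivative of $F_i$ along the segment from $(\tilde p,\tilde x)$ to $(p,x)$ is at least $\alpha_i(e_i+g_i\tau(e)-L\|p-\tilde p\|)$, and $g_i\tau(e)\ge-\varphi(\tau(e))$.

The norm we need is built from the following weights.

\begin{lemma}\label{weights}
Given $\kappa,t\ge0$, put
\[
D_0=0,\qquad D_1=\kappa+t,\qquad D_n=D_{n-2}+2\kappa+t+\max\{t,\nu D_{n-2}\}.
\]
Let $w_j=\kappa+\max\{t,\nu D_{l-2j}\}$ for $1\le j\le l/2$ and $w_j=\kappa+t$ for $l/2<j\le l$. Let $h_0=0$ and $h_j=w_1+\dots+w_j$. Then
\begin{equation}\label{bal}
w_j=\kappa+\max\{t,\ \nu(h_{l-j}-h_j)\},\qquad j=1,\ldots,l.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] if $\kappa=0$ and $t=1$, then $h_l=\Lambda_l$ and $w_l=1$;
\item[(b)] if $\kappa=1$ and $\mu\Lambda_l<1$, then $t$ can be chosen so that $t=\mu h_l$, and in that case
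\[
h_l\le\frac{l\,(1+\nu)^{(l-1)/2}}{1-\mu\Lambda_l}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We claim that $h_{l-j}-h_j=D_{l-2j}$ for $0\le j\le l/2$. This is clear if $l-2j\in\{0,1\}$. Otherwise $h_{l-j}-h_j$ exceeds $h_{l-j-1}-h_{j+1}$ by
\[
w_{j+1}+w_{l-j}=2\kappa+t+\max\{t,\nu D_{l-2j-2}\},
\]
and the claim follows by induction on $l-2j$. Since $h_{l-j}-h_j\le0$ for $j>l/2$, we get \eqref{bal}. We also get $h_l=D_l$, which gives (a).

For $\kappa=1$, induction shows that $D_n\le n(1+\nu)^{(n-1)/2}+t\Lambda_n$. If $\mu\Lambda_l<1$, the continuous function $t\mapsto\mu D_l-t$ is thus nonnegative at $0$ and negative for large $t$. At a zero of this function the same inequality gives the bound in (b).
\end{proof}

Whenever $\mu\Lambda_l<1$, we take the weights from (b) and define
\[
V(e)=\max_{I\ne\emptyset}\frac{|e(I)|}{h_{|I|}} .
\]
As $h_j\ge j$, this norm satisfies
\begin{equation}\label{equiv}
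V(e)\le\|e\|\le h_1V(e),\qquad|\tau(e)|\le h_lV(e).
\end{equation}

\begin{lemma}\label{key}
Assume {\rm(A1)}, {\rm(A2)} and $\mu\Lambda_l<1$. Let $(p,x),(\tilde p,\tilde x)\in\Omega$ and $e=x-\tilde x$. If $V(e)>L\|p-\tilde p\|$ and $e(I)=V(e)h_{|I|}$, then $e_i>0$ and $F_i(p,x)>F_i(\tilde p,\tilde x)$ for every $i\in I$.
\end{lemma}

\begin{proof}
Put $v=V(e)$ and $j=|I|$, and let $I^c$ be the complement of $I$. Then $\tau(e)\le vh_l$ and $-\tau(e)=-e(I^c)-e(I)\le v(h_{l-j}-h_j)$. By \eqref{bal} with $\kappa=1$ and $t=\mu h_l$, it follows that $\varphi(\tau(e))\le v(w_j-1)$. Hence, for $i\in I$,
\[
e_i=e(I)-e(I\setminus\{i\})\ge vw_j\ge\varphi(\tau(e))+v ,
\]
and \eqref{sign} applies.
\end{proof}

\begin{theorem}\label{abs}
Let $\mu,\nu\ge0$.
\begin{enumerate}
\item[(i)] Assume {\rm(A1)}, {\rm(A2)} and $\mu\Lambda_l(\nu)<1$. Consider two evolutions with $(p^k,x^k),(\tilde p^k,\tilde x^k)\in\Omega$ for $k=1,\ldots,N$, and put
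\[
\eta=\max\{\|x^0-\tilde x^0\|,\ L\max_k\|p^k-\tilde p^k\|\}.
\]
Then $\|x^k-\tilde x^k\|\le h_1\eta$ and $|\tau(x^k-\tilde x^k)|\le h_l\eta$ for all $k$.
\item[(ii)] Neither constant in {\rm(i)} can be lowered within this class of problems.
\item[(iii)] If $\mu\Lambda_l(\nu)\ge1$, there are $F$ and $\Omega$ satisfying {\rm(A1)} and {\rm(A2)} for which \eqref{aim} holds with no $C$ independent of $N$ and of the $q^k_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $e^k=x^k-\tilde x^k$ and suppose that $V(e^k)>L\|p^k-\tilde p^k\|$. After interchanging the evolutions if necessary, $e^k(I)=V(e^k)h_{|I|}$ for some nonempty $I$. Lemmas \ref{key} and \ref{comp} give $e_i^k\le e_i^{k-1}$ for all $i\in I$, whence $V(e^k)\le V(e^{k-1})$. In all cases, therefore,
\begin{equation}\label{mono}
V(e^k)\le\max\{V(e^{k-1}),\ L\|p^k-\tilde p^k\|\}.
\end{equation}
Induction and \eqref{equiv} finish the proof.

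(ii), (iii) Let $p=(g,d)\in\R^l\times\R^l$ with $\|p\|=\|g\|+\|d\|$, and let
\[
F_i(p,x)=x_i+g_i\tau(x)-d_i,\qquad r_i=0,\qquad\Omega=\{(g,d,x)\mid g\in[-\mu,\nu]^l,\ |\tau(x)|\le1\}.
\]
Then (A1) and (A2) hold with $L=1$. In each step a coordinate either rests ($q^k_i=\delta_{\{0\}}$, $g_i=d_i=0$) or moves to $d_i-g_i\tau(x^k)$ ($q^k_i=0$). We compare with $\tilde x^k=0$, which is an evolution driven by $(g^k,0)$. We may ignore the constraint $|\tau(x)|\le1$, since $x$ and $d$ can be multiplied by a common small factor at the end.

For (ii) take the weights of Lemma \ref{weights}(b) and $\mu'=\mu$. For (iii) take those of Lemma \ref{weights}(a) and $\mu'=1/\Lambda_l\le\mu$. In both cases $t=\mu'h_l$. The indices $j$ with $\nu(h_{l-j}-h_j)>t$ form an initial segment $1,\ldots,j_0$, possibly empty.

Given $c'\ge c\ge0$, we pass from $-cw^{\rm r}$ to $c'w$ as follows. For $j=1,\ldots,j_0$, coordinate $j$ alone moves to $c'w_j$ with $g_j=\nu$. The new sum is $c'h_j-ch_{l-j}$, so by \eqref{bal} this requires $d_j=c'\kappa+\nu(c'-c)h_{l-j}$. Then all coordinates $j>j_0$ move together to $c'w_j$ with $g_j=-\mu'$, which requires $d_j=c'\kappa$. Throughout,
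\[
\|d\|\le c'\kappa+\nu h_l(c'-c).
\]
Reversing signs and the order of the coordinates, we pass in the same way from $cw$ to $-c'w^{\rm r}$.

Start with $c=0$ and alternate these two passages. If $\kappa=1$, the choice $c'=(1+\nu h_lc)/(1+\nu h_l)$ keeps $\|d\|\le1$ and drives $c$ to $1$. Since $w_1=h_1$ and $\tau(w)=h_l$, this proves (ii). If $\kappa=0$, the choice $c'=c+1/(1+\nu h_l)$ keeps $\|d\|\le1$ and drives $c$ to infinity. This proves (iii).
\end{proof}

For $\mu=0$ there is no restriction on $\nu$, but the best constant may be large. For instance, $h_l=2^{l/2+1}-2$ if $\mu=0$, $\nu=1$ and $l$ is even.

\section{Strategies of producers over long horizons}

We return to the market. With $p=(p_1,p_2)$, $T=\tau(x)$ and previous output $a_i$, firm $i$ minimizes
\[
c_i(p_1,x_i)-x_i\pi(p_2,T)+q_i(x_i-a_i)\qquad\text{over }x_i\in A_i .
\]
The cost of change $q_i:\R\to\R$ is any convex function; in \cite{OV} it is $\beta_i|\cdot|$. Primes denote derivatives with respect to output, and $A=A_1\times\dots\times A_l$. We assume:
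\begin{enumerate}
\item[(S1)] each $c_i$ is twice continuously differentiable on $\mathcal B_1\times\mathcal D_i$, with $\mathcal B_1$ and $\mathcal D_i\supset A_i$ open, and is convex in $x_i$;
\item[(S2)] $\pi$ is twice continuously differentiable on $\mathcal B_2\times(0,\infty)$, with $\mathcal B_2$ open, $\pi'<0$, and $T\pi(p_2,T)$ is concave in $T$;
\item[(S3)] the $A_i\subset[0,\infty)$ are compact intervals, and at least one of them lies in $(0,\infty)$.
\end{enumerate}
These are the assumptions of \cite{OV}, except that $\pi'<0$ is not listed there. Some strictness is needed even for one period, as a constant price equal to constant marginal costs shows. The proof in \cite{OV} relies on the positive definiteness of $\nabla_xF$, with $F$ as below. We fix a compact convex set $P\subset\mathcal B_1\times\mathcal B_2$.

Put $F_i=c_i'-\pi-x_i\pi'$, and introduce the \emph{shares} $s_i=x_i/T$ and the \emph{curvature} $\rho=-T\pi''/\pi'$. Concavity of the revenue means that $\rho\le2$. By compactness, $\rho\ge-\gamma$ on $P\times A$ for some $\gamma\ge0$, and $\gamma=0$ is admissible for convex demand. Differentiation shows that (A1) holds on $P\times A$ with
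\[
\alpha_i=c_i''-\pi'>0,\qquad g_i=\frac{-\pi'}{c_i''-\pi'}\,(1-\rho s_i).
\]
The fraction lies in $(0,1]$, so
\begin{equation}\label{slopes}
-\max\{0,2s_i-1\}\le g_i\le1+\gamma s_i .
\end{equation}
In particular $\partial F_i/\partial x_i\ge0$, and each firm solves a convex problem. The set $S(p,a)$ of equilibria is therefore the solution set of one step of \eqref{GE} with $r_i=\delta_{A_i}$.

\begin{theorem}\label{main}
Let $l\ge2$, $\gamma\ge0$ and $s\in[1/2,1)$.
\begin{enumerate}
\item[(i)] Assume {\rm(S1)--(S3)}. If two of the $A_i$ lie in $(0,\infty)$, or if $\nabla_xF$ is positive definite on $P\times A$, then $S$ is single-valued and Lipschitzian on $P\times A$, with a modulus independent of the costs of change.
\item[(ii)] Assume {\rm(S1)--(S3)}, $\rho\ge-\gamma$ on $P\times A$, and
\begin{equation}\label{thr}
(2s-1)\,\Lambda_l(1+\gamma s)<1 .
\end{equation}
Then \eqref{aim} holds for any two evolutions with parameters in $P$ in which no share exceeds $s$. The constant $C$ depends neither on $N$ nor on the convex costs of change, which may vary from period to period.
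\item[(iii)] Let $(2s-1)\Lambda_l(1+\gamma s)>1$. Then there are a market satisfying {\rm(S1)--(S3)}, $\rho\ge-\gamma$ and $A\subset(0,\infty)^l$, a set $P$ and a number $\delta>0$ with the following property. For every $\varepsilon>0$ there are two evolutions with parameters in $P$, the same initial state and all shares below $s$, such that
\[
\max_k\|p^k-\tilde p^k\|\le\varepsilon\qquad\text{and}\qquad\|x^N-\tilde x^N\|\ge\delta .
\]
The production costs in this market are linear. The costs of change are $q_i=|\cdot|$ if $l\ge3$, and are piecewise linear with two kinks if $l=2$.
\end{enumerate}
\end{theorem}

For convex demand, \eqref{thr} reads $s<s_l^*:=\frac12(1+1/\Lambda_l(1))$; see Table 1. Shares up to $1/2$ are admissible for every $\gamma$. For $l\ge3$ no larger bound works for all $\gamma$, because $\Lambda_l(\nu)\to\infty$ as $\nu\to\infty$.

\begin{table}[h]
\centering
\begin{tabular}{c|ccccccc}
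$l$&2&3&4&5&6&7&8\\\hline
$\Lambda_l(1)$&2&3&5&7&11&15&23\\
$s_l^*$&$3/4$&$2/3$&$3/5$&$4/7$&$6/11$&$8/15$&$12/23$
\end{tabular}
\caption{Share thresholds for convex inverse demand.}
\end{table}

\begin{proof}[Proof of {\rm(i)} and {\rm(ii)}]
At most one share exceeds $1/2$. If two of the $A_i$ lie in $(0,\infty)$, all shares are below $1$, and \eqref{slopes} gives \eqref{Pcond}. If $\nabla_xF$ is positive definite, it is a P-matrix, and \eqref{Pcond} holds again. So (i) follows from Proposition \ref{one}.

The set $\Omega=\{(p,x)\in P\times A\mid x_i\le s\tau(x)\text{ for all }i\}$ is compact and convex. By \eqref{slopes}, (A2) holds on it with $\mu=2s-1$, $\nu=1+\gamma s$ and some finite $L$. Theorem \ref{abs}(i) gives (ii) with $C=h_1\max\{1,L\}$.
\end{proof}

Part (iii) does not follow from Theorem \ref{abs}(iii). The construction there lets several coordinates move at once with negative slopes, whereas in a market at most one slope is negative at a time. We first show that single moves suffice.

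Let $\mu\in(0,1)$ and $\nu>0$. A \emph{move} of coordinate $i$ with slope $g\in(-\mu,\nu)$ replaces $e$ by the vector $e'$ with $e_j'=e_j$ for $j\ne i$ and $e_i'=-g\tau(e')$. As $1+g>0$, this is a linear map, and $e'$ does not depend on $e_i$.

\begin{lemma}\label{grow}
If $\mu\Lambda_l(\nu)>1$, then for every $R>0$ there is a finite sequence of moves whose composition is $e\mapsto e_lz$, where $z_i>R$ for all $i$. The sequence begins with coordinate $1$, moves every coordinate, and never moves the same coordinate twice in a row.
\end{lemma}

\begin{proof}
Setting a coordinate to $0$ is a move with slope $0$. Any other change of one coordinate $i$ is produced by a move if $\tau(e')\ne0$ and the \emph{ratio} $e_i'/\tau(e')$ lies in $(-\nu,\mu)$.

Choose $\nu'\in(0,\nu)$ such that $\Lambda:=\Lambda_l(\nu')>1/\mu$. Let $y$ be the vector of weights from Lemma \ref{weights}(a) for $\nu'$, with partial sums $h_j$. Thus $y_j\ge y_l=1$ and $\tau(y)=\Lambda$.

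First set the coordinates $1,\ldots,l-1$ to zero. By linearity it remains to follow the vector $(0,\ldots,0,1)$. For a small $c>0$, change the coordinates $j=1,\ldots,l-1$ to $cy_j$; the ratios lie in $(0,cy_j]$. Then change the last coordinate to $c$; the ratio is $1/\Lambda<\mu$. We have reached $cy$. It now suffices to find moves leading from $y$ to a multiple of $y$ with factor larger than $1$, since these can be repeated.

If all $y_j=1$, then $\Lambda=l$. Multiply the coordinates one after another by $\lambda>1$. The ratios tend to $1/l<\mu$ as $\lambda\to1$, so these are moves for $\lambda$ close to $1$.

Otherwise, by \eqref{bal}, there is a $j_0\ge1$ such that $y_j=\nu'(h_{l-j}-h_j)>1$ for $j\le j_0$ and $y_j=1$ for $j>j_0$. Start from $-y^{\rm r}$ and change the coordinates $j=1,\ldots,j_0$ successively to $\lambda y_j$. The ratios $\lambda y_j/(\lambda h_j-h_{l-j})$ tend to $-\nu'$ as $\lambda\to1$, so these are moves for some $\lambda>1$. Next set the other $n=l-j_0$ coordinates to zero and raise them cyclically to $\lambda$ in increments $\lambda/M$, where $M>n/h_{j_0}$ is an integer. An increment to the level $\lambda\theta$, $\theta\le1$, has a positive ratio not exceeding
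\[
\frac{\theta}{h_{j_0}+n\theta-n/M}\le\frac1{\Lambda-n/M},
\]
which is less than $\mu$ for large $M$. So we can pass from $-y^{\rm r}$ to $\lambda y$. By symmetry we can pass from $y$ to $-\lambda y^{\rm r}$, and hence from $y$ to $\lambda^2y$.

Finally, of two consecutive moves of the same coordinate the first can be deleted without changing the composition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}{\rm(iii)}]
By continuity there is a $\sigma\in(1/2,s)$ such that $\mu=2\sigma-1$ and $\nu=1+\gamma\sigma$ satisfy $\mu\Lambda_l(\nu)>1$. Take the moves of Lemma \ref{grow} with $R=4l$. We will build a periodic evolution whose linearization performs them. Put
\[
c_i(b,x_i)=b_ix_i,\qquad\pi(\rho,T)=K-\int_1^T\theta^{-\rho}\,d\theta,
\]
with the parameters $p_1=b\in\R^l$ and $p_2=\rho\in(-\gamma,2)$. The curvature of $\pi$ equals $\rho$, so (S1) and (S2) hold, and $g_i=1-\rho s_i$.

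\emph{Step 1: the cycle of outputs.} Start from $(1,\ldots,1)$. For each move, of coordinate $i$ with slope $g$, insert one period in which firm $i$ alone changes its output so that its share becomes $\sigma$. In this period take $\rho=(1-g)/\sigma\in(-\gamma,2)$, so that $g_i=g$. The firm strictly increases its output: its previous share was $1/l$ at the first move and at most $1-\sigma$ later. Its new output exceeds all the others. The final outputs $X_1,\ldots,X_l$ are therefore pairwise distinct and larger than $1$.

For $l\ge3$ we close the cycle by two more periods, both with $\rho=1$:
\[
\bar x^0=(X_1,\ldots,X_1,1)\ \to\ (1,\ldots,1)\ \to\ \cdots\ \to\ (X_1,\ldots,X_l)\ \to\ \bar x^0 .
\]
In the first period exactly the firms $1,\ldots,l-1$ change their outputs, and in the last exactly the firms $2,\ldots,l$. All shares at $\bar x^0$ are below $1/2$.

For $l=2$ we put $\bar x^0=(1,1)$ and close the cycle by one period from $(X_1,X_2)$ to $(1,1)$, with $\rho=1$. We call it the \emph{locked} period.

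In both cases all shares along the cycle $(\bar x^k)$ are at most $\sigma$.

\emph{Step 2: the remaining data.} Let $A_i=[1/2,\,1+\max_jX_j]$. Let $q_i=|\cdot|$ for $l\ge3$, and $q_i(u)=|u|+2\max\{0,1-X_i-u\}$ for $l=2$. Since $F_i=b_i-\pi-x_i\pi'$, we can choose $b^k$ so that
\[
F_i(p^k,\bar x^k)=-\operatorname{sign}(\bar x_i^k-\bar x_i^{k-1})\qquad(\operatorname{sign}0=0).
\]
In the locked period we require instead $F_i(p^k,\bar x^k)=2$, noting that $\partial q_i(1-X_i)=[-3,-1]$. Let $P\subset\R^l\times(-\gamma,2)$ be a compact box with all $p^k$ in its interior. For large $K$ the prices and the $b_i^k$ are positive. By part (i), $S$ is single-valued, and by construction $\bar x^k=S(p^k,\bar x^{k-1})$.

\emph{Step 3: linearization.} Consider a period which is not locked, and let $J$ be the set of firms that change their outputs in it. The Jacobian $\nabla_xF$ is a P-matrix. By the implicit function theorem, for $(p,a)$ near $(p^k,\bar x^{k-1})$ the system
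\[
F_i(p,x)=F_i(p^k,\bar x^k)\quad(i\in J),\qquad x_i=a_i\quad(i\notin J)
\]
has a continuously differentiable solution near $\bar x^k$. This solution lies in the interior of $A$, the firms in $J$ keep their directions of change, and $|F_i|<1$ for $i\notin J$. It is therefore equal to $S(p,a)$. It does not depend on $a_i$ for $i\in J$, and its derivative with respect to $a$ at the reference point is the map $e\mapsto e'$ given by
\[
e_i'=-g_i\tau(e')\quad(i\in J),\qquad e_i'=e_i\quad(i\notin J).
\]
In the locked period, $-F_i$ lies in the interior of $\partial q_i(1-X_i)$. Locally, then, $S_i(p,a)=a_i+1-X_i$, and the derivative is the identity.

Let $\Psi$ be the composition of the maps $S(p^k,\cdot)$ over one cycle. On a small open box $U$ around $\bar x^0$, the map $\Psi$ is continuously differentiable and all shares along the cycle stay below $s$. It depends only on the last coordinate, because the firms $1,\ldots,l-1$ change their outputs in the first period. Write $\Psi_l(x)=\psi(x_l)$, so that $\psi(1)=1$.

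By Lemma \ref{grow}, a perturbation $e$ with $e_l=1$ has become $z$ just before the last period. For $l=2$ this gives $\psi'(1)=z_2>2$. For $l\ge3$, the slopes $g_i=1-s_i$ in the last period lie in $(1/2,1)$, and so
\[
|\psi'(1)|=\frac{g_l\,z_1}{1+g_2+\dots+g_l}>\frac{R}{2l}=2 .
\]

\emph{Step 4: instability.} Choose $\delta>0$ so that $x\in U$ and $|x_l-1|\le\delta$ imply $\Psi(x)\in U$ and $|\psi(x_l)-1|\ge2|x_l-1|$. We compare the periodic evolution with a perturbed one. In the first cycle, alter $b_l$ by an arbitrarily small nonzero amount in the last non-locked period in which firm $l$ changes its output. This alters $x_l$, because the diagonal entries of the inverse of a P-matrix are positive. The first cycle thus ends at a point of $U$ with $x_l\ne1$. From then on use the unperturbed parameters. The distance $|x_l-1|$ at least doubles in every cycle until it exceeds $\delta$, and up to that time all shares stay below $s$.
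\end{proof}

\section{Computation of equilibria and of their evolution}

In this section we assume (S1)--(S3) and
\begin{equation}\label{glob}
-\mu\le g_i\le\nu\ \text{ on all of }P\times A,\qquad\mu,\nu\ge0,\qquad\mu\Lambda_l(\nu)<1 .
\end{equation}
This holds if $A$ permits no share above a number $s\ge1/2$ satisfying \eqref{thr}. It also holds, with $\mu=0$ and no bound on the shares, if $\pi'+x_i\pi''\le0$ on $P\times A$ for all $i$. Since $\Lambda_l\ge l$, condition \eqref{glob} implies \eqref{Pcond}, so $S$ is single-valued. Let $L$ be as in (A2) for $\Omega=P\times A$.

\subsection{The Gauss-Seidel method}

Fix $p\in P$ and $a\in A$. In one \emph{sweep} every firm in turn minimizes its objective, given the current outputs of the others. It is shown in \cite[Theorem 4]{OV} that the limit of this method is an equilibrium if the iterates converge. For monotone best replies, convergence can be studied by means of potentials \cite{Je,Ku}. The next result allows slopes of both signs and gives a rate.

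\begin{theorem}
Assume \eqref{glob} and let $x^*=S(p,a)$. For every starting point $x^0\in A$ and every order of the firms in each sweep, the point $x^k$ obtained after $k$ sweeps satisfies
\[
\|x^k-x^*\|\le h_1\Big(1-\frac1{(1+\nu)h_l}\Big)^k\|x^0-x^*\| .
\]
\end{theorem}

\begin{proof}
Each single update is a step of \eqref{GE} with $r_i=q_i(\cdot-a_i)+\delta_{A_i}$, where $q_i^k=0$ for the updating firm and $q_i^k=\delta_{\{0\}}$ for the others. The constant sequence $x^*$ is an evolution for the same data. By \eqref{mono}, $V(x-x^*)$ never increases. Let $v$ be its value at the start of a sweep.

Take a nonempty $I$ with $|I|=j$. Let $i$ be the member of $I$ updated last in this sweep, and let $e=x-x^*$ be the error just after that update. We have $e_i\le\varphi(\tau(e))$. Otherwise \eqref{sign} would give $x_i>x_i^*$ and $F_i(p,x)>F_i(p,x^*)$, contradicting the monotonicity of $\partial r_i$.

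Put $u=vh_j-e(I)\ge0$. Then $\tau(e)\le vh_l$ and $-\tau(e)\le v(h_{l-j}-h_j)+u$. Hence
\[
vw_j-u\le e_i\le\varphi(\tau(e))\le v(w_j-1)+\nu u ,
\]
which gives $u\ge v/(1+\nu)$. The sum $e(I)$ does not change in the rest of the sweep, and the same argument applies to $-e$. So each sweep multiplies $V$ by at most $1-1/((1+\nu)h_l)$, and \eqref{equiv} completes the proof.
\end{proof}

\subsection{Passage to continuous time}

Let $q_i=\beta_i|\cdot|$ with $\beta_i\ge0$. For such costs, Outrata and Valdman point out an analogy with rate-independent processes \cite{MiR}. We now make it precise, although $F$ need not be a gradient.

Let $p:[0,1]\to P$ be continuous. A continuous path $x:[0,1]\to A$ is a \emph{solution} if, with $\Phi_i(t)=F_i(p(t),x(t))$, the following holds for all $i$:
\begin{enumerate}
\item[(a)] $\Phi_i(t)\ge-\beta_i$ if $x_i(t)<\max A_i$, and $\Phi_i(t)\le\beta_i$ if $x_i(t)>\min A_i$;
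\item[(b)] $x_i$ is nonincreasing on every interval on which $\Phi_i>-\beta_i$, and nondecreasing on every interval on which $\Phi_i<\beta_i$.
\end{enumerate}
This is the derivative-free form of the inclusion $0\in F_i(p,x)+\partial q_i(\dot x_i)+N_{A_i}(x_i)$.

For a partition $\Delta=\{0=t_0<\dots<t_N=1\}$ with mesh $|\Delta|$, put $x^0=S(p(0),a)$ and $x^k=S(p(t_k),x^{k-1})$. Let $x_\Delta$ and $p_\Delta$ be the right-continuous step functions with the values $x^k$ and $p(t_k)$ at $t_k$. Denote by $\omega$ the modulus of continuity of $p$.

\begin{theorem}
Assume \eqref{glob}. For every continuous $p:[0,1]\to P$ and every $a\in A$ there is exactly one solution with $x(0)=S(p(0),a)$, and
\[
\sup_t\|x_\Delta(t)-x(t)\|\le h_1L\,\omega(|\Delta|).
\]
Any two solutions $x,\tilde x$, for parameter paths $p,\tilde p$, satisfy $\max_t\|x(t)-\tilde x(t)\|\le h_1\eta$, where $\eta=\max\{\|x(0)-\tilde x(0)\|,\ L\max_t\|p(t)-\tilde p(t)\|\}$.
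\end{theorem}

\begin{proof}
We prove the last assertion first; it implies uniqueness. Put $e=x-\tilde x$ and $v(t)=V(e(t))$, and suppose that $v(t^*)>\eta$. If $e(I)=vh_{|I|}$ at $t^*$ and $i\in I$, Lemma \ref{key} gives $x_i>\tilde x_i$ and $\Phi_i>\tilde\Phi_i$ at $t^*$. By (a),
\[
\Phi_i>\tilde\Phi_i\ge-\beta_i\qquad\text{and}\qquad\tilde\Phi_i<\Phi_i\le\beta_i\qquad\text{at }t^*.
\]
By continuity and (b), $x_i$ is nonincreasing and $\tilde x_i$ is nondecreasing near $t^*$. So $e(I)$ is nonincreasing there. The same applies to $-e(I)$ if $-e(I)=vh_{|I|}$ at $t^*$. The other terms in the definition of $V$ are inactive near $t^*$. Hence $v$ is locally nonincreasing wherever $v>\eta$. As $v$ is continuous and $v(0)\le\eta$, we obtain $v\le\eta$ on $[0,1]$.

For existence, note that $\partial q_i(u)\subset\partial q_i(0)$ for all $u$, so that $S(p,S(p,a))=S(p,a)$. Consequently $x_\Delta$, sampled on any refinement of $\Delta$, is an evolution driven by $p_\Delta$. Theorem \ref{abs}(i) on a common refinement gives
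\[
\sup_t\|x_\Delta(t)-x_{\Delta'}(t)\|\le h_1L\big(\omega(|\Delta|)+\omega(|\Delta'|)\big).
\]
So $x_\Delta$ converges uniformly to some $x$ as $|\Delta|\to0$, with the stated error. Comparing a single step with a constant evolution shows that the jumps of $x_\Delta$ are at most $h_1L\omega(|\Delta|)$. Thus $x$ is continuous.

Condition (a) holds for $(p_\Delta,x_\Delta)$ by \eqref{GE} and passes to the limit. Suppose that $\Phi_i>-\beta_i$ on a compact interval. Then $F_i(p_\Delta,x_\Delta)>-\beta_i$ on this interval for all fine partitions. By \eqref{GE}, an increase $x_i^k>x_i^{k-1}$ forces $F_i(p(t_k),x^k)\le-\beta_i$. Hence the $i$th component of $x_\Delta$ is nonincreasing on the interval, and so is $x_i$. The other half of (b) is symmetric.
\end{proof}

\section*{Conclusion}

The one-period Lipschitz stability found in \cite{OV} extends to arbitrarily many periods, uniformly in the convex costs of change, as long as the market shares obey \eqref{thr}. If the inequality is strictly reversed, the extension is false. The five-firm Cournot-Nash example of \cite{OV}, whose shares stay below $1/4$, lies well inside the stable range $s<4/7$.

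The threshold is exact for the class of markets, and a particular market may be stable beyond it. We have not settled equality in \eqref{thr}, nor the threshold for duopolies restricted to absolute-value costs of change, and we do not claim that \eqref{glob} is necessary for the results of Section 5. Markets with several commodities and the Stackelberg version of the process require other arguments.

\end{document}
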